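\documentclass[10pt, oneside, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Unavoidable Blind Ellipsoids in\\ High-Dimensional Gaussian Testing Problems}
\author{Claude}
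\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{KP19} showed that high-dimensional tests have blind spots which power enhancement can remove, and asked whether blind spots can be made minimal in size. We answer this question in the $d$-dimensional Gaussian location model with identity covariance, measuring a blind spot by the centered balls and ellipsoids it contains. For every level-$\alpha$ test there is a $k$-dimensional ball of radius $r$ on which the type II error is everywhere at least
\[
\Phi\big(\Phi^{-1}(1-\alpha)-r^2/\sqrt{2d}\big)\,\Phi\big(\sqrt{2\log(d-k)}-r\sqrt{k/d}\big)-o(1),
\]
uniformly as $d-k\to\infty$. Given any $m\to\infty$, the $\chi^2$-test enhanced by a weighted supremum-norm test attains this bound simultaneously for all $r$ and all $k\le d-m$. For $r=o(d^{1/4})$ the unavoidable blind dimension is therefore asymptotic to $d\min(1,2\log(d)/r^2)$. We also characterize the sequences of ellipsoids on every rotation of which some test can be consistent somewhere, and show that one test achieves this for all of them. The proofs rest on a dimension-free theorem, which gives the sharp codimension in Janssen's theorem on flat power functions. The asymptotic error bounds extend to uniformly locally asymptotically normal models of slowly growing dimension.
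\end{abstract}

\section{Introduction}

The power enhancement principle of \cite{FLY} adds to a given test a second test of vanishing size, so as to gain consistency against further alternatives. \cite{KP19} proved that in high dimensions this process never ends. In the Gaussian location model, and under conditions in many other models, every test of asymptotic size below one has blind spots that one more enhancement would remove. They asked when one should stop enhancing, and in their conclusion whether tests with blind spots of minimal size can be constructed. Their argument exhibits one blind direction at distance $\sqrt{\log(d)/2}$ from the null. This leaves two quantitative questions:
\begin{itemize}
\item How large a set of alternatives must every test overlook?
\item Does some test overlook no more than it has to?
\end{itemize}

The position of a blind spot depends on the test, so only its shape can be unavoidable. We therefore ask which ellipsoids can be \emph{rotated} into the region where a given test has low power. The basic case is a ball of radius $r$ in a $k$-dimensional subspace. Such a ball is a $k$-parameter submodel in which the test misses every alternative up to distance $r$.

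We obtain three main results in the Gaussian location model. First, in any finite or infinite dimension, every test has a blind ellipsoid whose $i$-th semi-axis is $\sqrt{2\log i}+O(1)$, apart from boundedly many axes. We identify the exact error probability belonging to each value of the $O(1)$ term (Theorem~\ref{thm:free}). Second, we determine the smallest error probability that can be achieved on balls, uniformly in $k$ and $r$ as $d-k\to\infty$ (Theorem~\ref{thm:ball}). Third, we characterize the sequences of ellipsoids that no test can avoid (Theorem~\ref{thm:univ}). In the last two results the $\chi^2$-test with a single enhancement is optimal among all tests. It can still be enhanced, but for the criteria studied here further enhancement only moves its blind spots.

\subsection{The supremum-norm test}\label{sec:sup}

The following calculation explains the constants. Let $X\sim N_d(\theta,I_d)$, and reject $\theta=0$ if $\max_i|X_i|$ exceeds a threshold $\sqrt{2\log d}+o(1)$. Let $P$ be the orthogonal projection onto any $k$-dimensional subspace. Since $\tr P=k$, some diagonal entry $P_{ii}$ is at least $k/d$. The subspace therefore contains a vector of norm $r$ whose $i$-th coordinate is at least $r\sqrt{k/d}$. Hence this test cannot be blind on a $k$-dimensional ball of radius $r$ if $k\ge(2+\eps)d\log(d)/r^2$.

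The test uses $d$ directions and one coordinate at a time. One might expect to do better by scanning over far more directions, or by using other norms or polynomial statistics. Our lower bound shows that for $r=o(d^{1/4})$ no test improves even the constant $2$.

\subsection{Related literature}

\cite{KP23} characterize the consistency sets of $p$-norm based tests and construct a test that dominates all of them. \cite{KP22} show that the alternatives on which a test improves on the consistency of the $\chi^2$-test have vanishing relative volume. Their proof uses concentration of the Lipschitz power function on spheres. Combined with the method of \cite{Milman}, as refined by \cite{Gordon85}, such concentration gives blind balls of radius $1\le r=o(d^{1/4})$ and dimension of order $d/r^2$ in uniformly random subspaces. A single z-test shows that uniformly random subspaces cannot give more. We gain the factor $\log d$, with its sharp constant, by adapting the subspace to the test. Relative volume does not register the benefit of enhancing the $\chi^2$-test, whereas dimension does.

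The closest result is that of \cite{Janssen}. In an infinite-dimensional Gaussian shift he shows that the power of any test is nearly flat on a ball of radius $r$ in a subspace of finite codimension, with a bound of order $e^{r^2}$ on the codimension. We replace the ball by one unbounded ellipsoid that serves all radii, and find that the sharp codimension is $\exp\{r^2/2-x_*r+o(r)\}$ for an explicit $x_*$.

Minimax detection concerns a \emph{prescribed} set of alternatives; see \cite{IS} and, for recent geometric bounds, \cite{APV}. The two normal probabilities in our bound are familiar from that theory, where they describe spheres and single spikes, and so is the truncation of likelihood ratios that we use. A minimax lower bound produces one point of low power. Here the power has to be low at every point of a high-dimensional body. For this we borrow the optimal design argument of \cite{KW}, the PAC-Bayesian way of bounding suprema (e.g., \citealp{CG}), Gordon's comparison inequality, and the complete class theorem of \cite{Birnbaum}.

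\section{Framework}

We observe $X=(X_i)_{i\le d}$ with independent coordinates $X_i\sim N(\theta_i,1)$ and test
\[
H_0:\theta=0\quad\text{against}\quad H_1:\theta\neq0 .
\]
Unless stated otherwise $d$ is finite and $\theta\in\R^d$. If $d=\infty$, then $\theta\in\ell_2$. By sufficiency, the model covers i.i.d.\ Gaussian samples with known nonsingular covariance, and Gaussian linear regression with known variance and a fixed design of full column rank.

A test $\varphi$ is a measurable function of $X$ with values in $[0,1]$, and
\[
\beta_\varphi(\theta)=\E_\theta(1-\varphi)
\]
is its acceptance probability. The test has level $\alpha$ if $\beta_\varphi(0)\ge1-\alpha$. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The norm $\|\cdot\|$ is Euclidean. By the formula for the total variation distance between two Gaussian shifts, $\beta_\varphi$ is Lipschitz with constant $(2\pi)^{-1/2}$.

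\section{Blind ellipsoids}

A \emph{shape} is a vector $a\in\R^d$ with $0\le a_1\le\dots\le a_d$. The ellipsoid with these semi-axes is $\El(a)=\{(a_iw_i)_{i\le d}:\|w\|\le1\}$.

\begin{definition}\label{def:B}
The \emph{blindness} of a test $\varphi$ to a shape $a$ is
\[
\B(\varphi,a)=\max_{U\in O(d)}\ \min_{\theta\in U\El(a)}\beta_\varphi(\theta).
\]
If the last $k\ge1$ entries of $a$ equal $r$ and the others vanish, we write $\B(\varphi;k,r)$.
\end{definition}

\begin{remark}
Consider sequences of tests and shapes. If $\B(\varphi,a)\to1-\alpha$, then the power is at most $\alpha+o(1)$ throughout a suitably placed copy of $\El(a)$. Every sequence in these copies with $\|\theta\|\to\infty$ is a removable blind spot in the sense of \cite{KP19}, because a z-test of vanishing size detects it. At the other extreme, $\B(\varphi,a)\to0$ means that however the ellipsoids are placed, they contain a sequence against which $\varphi$ is consistent.
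\end{remark}

The tests that turn out to be optimal are defined as follows. For $i\ge3$ let $t_i=(2\log i+4\log\log i)^{1/2}$, so that $t_i-\sqrt{2\log i}\to0$. For an integer $m$ with $2/\log m<\alpha$, put
\[
\nu_m=\mathbf 1\{|X_i|>t_{\max(i,m)}\text{ for some }i\}.
\]
The size of $\nu_m$ is at most $me^{-t_m^2/2}+\sum_{i>m}e^{-t_i^2/2}\le2/\log m$. Let $\phi_{d,m}$ be the test of size $\alpha-2/\log m$ that rejects for large $\|X\|^2$. Then
\[
\psi_{d,m}=\min(\phi_{d,m}+\nu_m,1)
\]
has level $\alpha$. For $m\to\infty$ this is an enhancement of the kind proposed by \cite{FLY}. The thresholds are chosen for short proofs and are not tuned for finite samples.

\section{Main question}

Different shapes could call for different tests. We therefore ask:
\begin{center}
\textit{How small can $\B(\varphi,a)$ be at level $\alpha$, and is one test best for many shapes at once?}
\end{center}
Our first result does not depend on the dimension and underlies all later lower bounds.

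\begin{theorem}\label{thm:free}
\begin{enumerate}
\item For all $x\in\R$ and $\eps>0$ there is an $M\in\N$, with $\sqrt{2\log M}+x>0$, such that the following holds. For every $d\in\N\cup\{\infty\}$ and every test $\varphi$ there is an orthonormal basis $(v_i)$ such that
\[
\beta_\varphi(\theta)\ge\beta_\varphi(0)\Phi(-x)-\eps
\]
whenever
\begin{equation}\label{eq:ell}
\theta\perp v_i\ \text{ for } i\le M\qquad\text{and}\qquad\sum_{i>M}\frac{\langle\theta,v_i\rangle^2}{(\sqrt{2\log i}+x)^2}\le1 .
\end{equation}
\item For $d=\infty$ there is a test $\varphi$ of size $\alpha$ such that, for every $x\in\R$ and all closed subspaces $V_c$ of codimension at most $c$,
\[
\limsup_{c\to\infty}\ \inf\big\{\beta_\varphi(\theta):\theta\in V_c,\ \|\theta\|\le\sqrt{2\log c}+x\big\}\le(1-\alpha)\Phi(-x).
\]
\end{enumerate}
\end{theorem}

For every $c\ge M$, the set \eqref{eq:ell} contains a ball of radius $\sqrt{2\log c}+x$ and codimension $c$. Part~2 therefore shows that $\Phi(-x)$ in Part~1 cannot be increased for any $x$. The theorem is proved in Section~\ref{sec:pfree}. It gives the following sharp form of Janssen's theorem.

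\begin{corollary}\label{cor:jan}
Let $d=\infty$ and $\gamma\in(0,1-\alpha)$. Let $c(r)$ be the least integer such that every level-$\alpha$ test has power at most $\alpha+\gamma$ on the ball of radius $r$ in some closed subspace of codimension at most $c(r)$. Then, with $x_*=\Phi^{-1}(\gamma/(1-\alpha))$,
\[
\sqrt{2\log c(r)}=r-x_*+o(1)\qquad\text{as }r\to\infty .
\]
\end{corollary}

\section{Blind ellipsoids in high dimensions}

When $d$ is finite, the ellipsoid \eqref{eq:ell} reaches only to distance about $\sqrt{2\log d}$. We now allow arbitrary lengths. Two features of a shape matter:
\[
\rho(a)=\frac{a_d^2}{\sqrt{2d}}\qquad\text{and}\qquad
\xi_m(a)=\max_{m\le j\le d}\Big\{\Big(\frac1j\sum_{i\le j}a_i^2\Big)^{1/2}-\sqrt{2\log j}\Big\}.
\]

\subsection{Ellipsoids of large codimension}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is an $M\in\N$ such that, for all $d\ge m\ge M$ and all shapes $a$ with $a_m=0$:
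\begin{enumerate}
\item Every level-$\alpha$ test satisfies $\B(\varphi,a)\ge\Phi(z-\rho(a))\,\Phi(-\xi_m(a))-\eps$.
\item $\B(\psi_{d,m},a)\le\min\{\Phi(z-\rho(a)),\,(1-\alpha)\Phi(-\xi_m(a))\}+\eps$.
\end{enumerate}
\end{theorem}

Part~1 is proved in Section~\ref{sec:pmain} and Part~2 in Section~\ref{sec:pupper}. The two bounds agree asymptotically if $\rho(a)\to0$, if $\rho(a)\to\infty$, or if $|\xi_m(a)|\to\infty$. In particular, for $m\to\infty$ the test $\psi_{d,m}$ asymptotically minimizes the blindness to every sequence of shapes with $a_m=0$ and $a_d=o(d^{1/4})$.

The choice $m=\lfloor d/\log d\rfloor$ is especially simple. All thresholds of $\nu_m$ are then $\sqrt{2\log d}+o(1)$, as in Section~\ref{sec:sup}, and
\[
\xi_m(a)=\Big(d^{-1}\sum_{i\le d}a_i^2\Big)^{1/2}-\sqrt{2\log d}+o(1).
\]
Thus every level-$\alpha$ test has power at most $\alpha+o(1)$ on a copy of \emph{any} ellipsoid with $a_m=0$, $a_d=o(d^{1/4})$ and $\sum_ia_i^2\le(2-\eps)d\log d$. The constant $2$ is best possible.

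\subsection{Balls}

For balls we obtain the exact answer at every radius. Put
\[
\beta^*(d,k,r)=\Phi\Big(z-\frac{r^2}{\sqrt{2d}}\Big)\,\Phi\Big(\sqrt{2\log(d-k)}-r\sqrt{k/d}\Big).
\]

\begin{theorem}\label{thm:ball}
For every $\eps>0$ there is an $M\in\N$ such that, for all $m\ge M$, $1\le k\le d-m$, $r\ge0$ and all level-$\alpha$ tests $\varphi$,
\[
\B(\psi_{d,m};k,r)-\eps\ \le\ \beta^*(d,k,r)\ \le\ \B(\varphi;k,r)+\eps .
\]
\end{theorem}

Note that $\psi_{d,m}$ depends on neither $k$ nor $r$. Now fix $\gamma\in(0,1-\alpha)$. For a level-$\alpha$ test, let $k(\varphi,r)$ be the largest dimension of a subspace on whose ball of radius $r$ the power of $\varphi$ is at most $\alpha+\gamma$.

\begin{corollary}\label{cor:dim}
Let $d\to\infty$, $m\to\infty$, $m=o(d)$ and $0<r=o(d^{1/4})$. With the minimum taken over level-$\alpha$ tests,
\[
\min_\varphi k(\varphi,r)\ \sim\ k(\psi_{d,m},r)\ \sim\ d\,\min\Big(1,\frac{2\log d}{r^2}\Big).
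\]
\end{corollary}

Throughout this range the $\chi^2$-test alone eventually has $k(\varphi,r)=d$. If $r/d^{1/4}\to\infty$, it eventually has $k(\varphi,r)=0$.

\subsection{Arbitrary ellipsoids}

If only consistency is of interest, no restriction on the shape is needed.

\begin{theorem}\label{thm:univ}
Fix $m$ with $2/\log m<\alpha$. For every sequence of shapes $a=a(d)\in\R^d$, the following are equivalent as $d\to\infty$:
\begin{enumerate}
\item $\B(\varphi_d,a)\to0$ for some sequence $\varphi_d$ of level-$\alpha$ tests.
\item $\max\{\rho(a),\xi_1(a)\}\to\infty$.
\item $\B(\psi_{d,m},a)\to0$.
\end{enumerate}
\end{theorem}

This marks a limit of the impossibility result of \cite{KP19}. They show that no level-$\alpha$ test detects all sequences of points that some such test detects. By Theorem~\ref{thm:univ}, a universal test does exist once points are replaced by centered ellipsoids in arbitrary position.

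\subsection{Locally asymptotically normal models}

Consider, as \cite{KP19} do, a double array of experiments $\{\Prob_{n,d,\theta}:\theta\in\Theta_d\}$, where $\Theta_d\subseteq\R^d$ contains a neighborhood of $0$. Our statements concern whole ellipsoids, so we use the locally uniform version of their marginal LAN condition.

\begin{assumption}\label{as:lan}
There are numbers $s_n\to\infty$, positive definite matrices $\mathsf I_d$ and statistics $Z_{n,d}$ with the following property. Write $\Prob^h_{n,d}$ for $\Prob_{n,d,\theta}$ at $\theta=s_n^{-1}\mathsf I_d^{-1/2}h$. For every fixed $d$ and every bounded sequence $h_n$ in $\R^d$, under $\Prob^0_{n,d}$,
\[
Z_{n,d}\Rightarrow N_d(0,I_d)\quad\text{and}\quad
\log\frac{d\Prob^{h_n}_{n,d}}{d\Prob^0_{n,d}}=h_n'Z_{n,d}-\frac{\|h_n\|^2}{2}+o_P(1).
\]
\end{assumption}

The assumption holds for i.i.d.\ data from models that are differentiable in quadratic mean at $0$ with nonsingular information \citep[Theorem 7.2]{vdV}. We define blindness in terms of the local parameter $h$, with supremum and infimum in Definition~\ref{def:B}.

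\begin{proposition}\label{prop:lan}
Under Assumption~\ref{as:lan} there is a non-decreasing unbounded sequence $p(n)$ with the following property. Let $m=m(n)\to\infty$ and $m\le d=d(n)\le p(n)$. Then $\psi_{d,m}(Z_{n,d})$ has asymptotic size $\alpha$. Moreover, the inequalities of Theorems~\ref{thm:main} and~\ref{thm:ball} hold with $o(1)$ in place of $\eps$, uniformly over the shapes admitted there that satisfy $a_d\le d$. Here $\psi_{d,m}$ stands for $\psi_{d,m}(Z_{n,d})$, and $\varphi$ for any sequence of tests of asymptotic size at most $\alpha$.
\end{proposition}

\section{Conclusion}

In the Gaussian location model, blind spots have an explicit asymptotically minimal size when they are measured by the balls of large codimension that they contain. One enhancement of the $\chi^2$-test attains it. Further enhancement remains useful for directing power towards particular alternatives, but it cannot lower the order or the leading constant of the blind dimension in Corollary~\ref{cor:dim}.

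For ellipsoids of large codimension other than balls, we have not determined the exact minimal blindness when $\xi_m(a)$ is bounded and $\rho(a)$ is also bounded away from $0$ and $\infty$. There the two bounds of Theorem~\ref{thm:main} differ. For non-Gaussian models we have not given explicit growth rates $p(n)$.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:free}}\label{sec:pfree}

The main step is to show that a prior is hard to detect if it lives on an ellipsoid determined by its own second moments. A point of that ellipsoid can have components on many scales. The first lemma shows that truncating the likelihood ratio at all scales costs essentially no more than truncating it at one.

\subsubsection{Step 1: A boundary crossing estimate}

\begin{lemma}\label{lem:bm}
For all $y\in\R$ and $\eps>0$ there is a $C=C(y,\eps)$ with the following property. Let $0<s_1<\dots<s_N$, let $p_j\ge0$ with $\sum_jp_j\le1$, and put $\tau_j=\sum_{i\le j}p_is_i^2$. If $W$ is a standard Brownian motion and $Y(t)=W(t)+t/2$, then
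\[
\Prob\big(Y(\tau_j)\le s_j^2/2-ys_j+C\text{ for all }j\big)\ge\Phi(-y)-\eps .
\]
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1)$ such that $w=y+2\gamma$ satisfies $\Phi(-w)\ge\Phi(-y)-\eps/3$. Choose $\kappa\in(0,1/2)$ with $\kappa|w|\le\gamma$ and $e^{-\gamma^2/(2\kappa)}\le\eps/3$, and $C_0>0$ with $e^{-\kappa C_0/2}\le\eps/3$. Let $J\ge1$ be the least index for which $p:=\sum_{i>J}p_i\le\kappa$, and put $\bar s=\max(s_J,4)$.

For $u,v>0$, Brownian motion crosses the line $ut+v$ with probability $e^{-2uv}$. Hence, with probability at least $\Phi(-y)-\eps$, all of the following hold:
\begin{itemize}
\item[(a)] $W(t)\le\kappa t/4+C_0$ for all $t\ge0$;
\item[(b)] $W(\tau_J)\le-w\sqrt{\tau_J}$;
\item[(c)] $W(\tau_J+t)-W(\tau_J)\le\gamma t/(2\kappa\bar s)+\gamma\bar s/2$ for all $t\ge0$.
\end{itemize}

If $j<J$, then $\tau_j\le(1-\kappa)s_j^2$, and (a) gives
\[
Y(\tau_j)\le s_j^2/2-\kappa s_j^2/4+C_0\le s_j^2/2-ys_j+y^2/\kappa+C_0 .
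\]

Let $j\ge J$. We have $\sqrt{\tau_J}\le s:=\sqrt{1-p}\,s_J$. By (b) and convexity of $u\mapsto u^2/2-wu$ on $[0,s]$,
\[
Y(\tau_J)\le s^2/2-ws+w^2/2\le(1-p)s_J^2/2-(y+\gamma)s_J+w^2/2 .
\]
Put $\Delta=s_j^2-s_J^2$. Since $\tau_j-\tau_J\le ps_j^2\le\kappa s_j^2$, (c) gives
\[
Y(\tau_j)-Y(\tau_J)\le\frac{ps_j^2}2+\frac{\gamma s_j^2}{2\bar s}+\frac{\gamma\bar s}2\le\frac{ps_j^2}2+\gamma s_J+\frac\Delta8+2 .
\]
Adding the last two displays and using $p\le1/2$, we get
\[
Y(\tau_j)\le s_j^2/2-ys_j+\{y(s_j-s_J)-\Delta/8\}+w^2/2+2 .
\]
The term in braces is at most $2y^2$, because $\Delta\ge(s_j-s_J)^2$.
\end{proof}

\subsubsection{Step 2: Priors that are hard to detect}

Given $x\in\R$ and $\delta,\eta>0$, define for $\lambda>0$
\begin{equation}\label{eq:f}
L(\lambda)=\sqrt{2\max\{\log(\eta/\lambda),0\}},\quad q(\lambda)=\max\{\delta,\min(2L(\lambda),L(\lambda)+x)\},\quad f(\lambda)=q(\lambda)^{-2}.
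\end{equation}
Set $f=0$ on $(-\infty,0]$. Then $f$ is continuous, non-decreasing and bounded by $\delta^{-2}$. We apply it to symmetric matrices through their eigenvalues.

\begin{lemma}\label{lem:prior}
For all $x\in\R$ and $\delta>0$ there is an $\eta>0$ such that the following holds for every $d\in\N$. Let $\mu$ be a finitely supported probability measure on $\R^d$ and $\Sigma=\int\theta\theta'\,d\mu$. If $\theta'f(\Sigma)\theta\le1$ on the support of $\mu$, then every test satisfies
\[
\int\beta_\varphi\,d\mu\ge\beta_\varphi(0)\Phi(-x-2\delta)-3\delta .
\]
\end{lemma}

\begin{proof}
\emph{Scales.} For $j\ge0$ put $s_j=(j+1)\delta$. Let $H_j$ be spanned by the eigenvectors of $\Sigma$ whose eigenvalue $\lambda$ is positive and satisfies $j\delta<q(\lambda)\le s_j$. Choose $N\ge1$ with $H_j=\{0\}$ for $j>N$. For $j\ge1$, \eqref{eq:f} shows that the eigenvalues on $H_j$ are at most $\eta\exp\{-(j\delta-x)_+^2/2\}$.

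Every $\theta$ in the support of $\mu$ lies in the range of $\Sigma$. Its projections $\theta^j$ onto the spaces $H_j$ satisfy $\sum_j\|\theta^j\|^2/s_j^2\le1$. Form $\tilde\theta$ by deleting $\theta^0$ and every $\theta^j$, $j\ge1$, with $\|\theta^j\|<\delta/j$. Then $\|\theta-\tilde\theta\|\le2\delta$, so
\begin{equation}\label{eq:tilde}
\beta_\varphi(\theta)\ge\beta_\varphi(\tilde\theta)-\delta .
\end{equation}
Let $u_{j,\theta}=\tilde\theta^j/\|\tilde\theta^j\|$, or $0$ if $\tilde\theta^j=0$. For $j\ge1$,
\begin{equation}\label{eq:omega}
\Big\|\int u_{j,\theta}u_{j,\theta}'\,d\mu\Big\|_{\rm op}\le\omega_j:=\eta\,(j/\delta)^2\exp\{-(j\delta-x)_+^2/2\}.
\end{equation}

\emph{Truncation.} Let $y=x+2\delta$ and $T_j=\exp\{s_j^2/2-ys_j+C(y,\delta)\}$. Let $\ell_{j,\theta}$ be the likelihood ratio of the mean $\tilde\theta^1+\dots+\tilde\theta^j$ with respect to the mean $0$. Define
\[
F_\theta=\ell_{N,\theta}\,\mathbf 1\{\ell_{j,\theta}\le T_j\text{ for }1\le j\le N\},\qquad F=\int F_\theta\,d\mu .
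\]
Under the mean $\tilde\theta$, the vector $(\log\ell_{j,\theta})_j$ has the law of $(Y(\tau_j))_j$ in Lemma~\ref{lem:bm}, with $p_j=\|\tilde\theta^j\|^2/s_j^2$. Therefore
\begin{equation}\label{eq:mean}
\E_0F\ge\Phi(-y)-\delta .
\end{equation}

\emph{Variance.} Let $\mathcal F_j$ be generated by the projections of $X$ onto $H_1,\dots,H_j$, with $\mathcal F_0$ trivial. Put $D_{j,\theta}=\E_0(F_\theta|\mathcal F_j)-\E_0(F_\theta|\mathcal F_{j-1})$. Since $0\le\E_0(F_\theta|\mathcal F_j)\le\ell_{j,\theta}\mathbf 1\{\ell_{j,\theta}\le T_j\}$, we have $\E_0D_{j,\theta}^2\le T_j$.

The variable $F_\theta$ is a function of the independent variables $u_{i,\theta}'X$, $1\le i\le N$. With $h_k$ the orthonormal Hermite polynomials, it follows that $D_{j,\theta}=\sum_{k\ge1}c_{k,\theta}h_k(u_{j,\theta}'X)$, where the $c_{k,\theta}$ are $\mathcal F_{j-1}$-measurable and are taken to be zero if $u_{j,\theta}=0$. Hence
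\[
\E_0(D_{j,\theta}D_{j,\vartheta})=u_{j,\theta}'u_{j,\vartheta}\,R(\theta,\vartheta),\qquad
R(\theta,\vartheta)=\sum_{k\ge1}(u_{j,\theta}'u_{j,\vartheta})^{k-1}\,\E_0(c_{k,\theta}c_{k,\vartheta}).
\]
The kernel $R$ is positive semidefinite by the Schur product theorem, and $R(\theta,\theta)=\E_0D_{j,\theta}^2\le T_j$. Consider the two matrices, indexed by the support of $\mu$, with entries
\[
\sqrt{\mu\{\theta\}\mu\{\vartheta\}}\,u_{j,\theta}'u_{j,\vartheta}\qquad\text{and}\qquad\sqrt{\mu\{\theta\}\mu\{\vartheta\}}\,R(\theta,\vartheta).
\]
The first has the same nonzero eigenvalues as the matrix in \eqref{eq:omega}. The second is positive semidefinite with trace at most $T_j$. The trace of their product, which equals $\E_0(\int D_{j,\theta}\,d\mu)^2$, is thus at most $\omega_jT_j$. By orthogonality of martingale differences,
\[
\operatorname{Var}_0(F)\le\sum_{j\ge1}\omega_jT_j .
\]
For large $j$ we have $\omega_jT_j=\eta\,O(j^2e^{-\delta s_j})$, with constants depending only on $x$ and $\delta$. So we can choose $\eta=\eta(x,\delta)$ such that the sum is at most $\delta^2$. Then
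\[
\int\beta_\varphi(\tilde\theta)\,d\mu\ge\E_0[(1-\varphi)F]\ge\beta_\varphi(0)\E_0F-\delta ,
\]
and \eqref{eq:tilde} and \eqref{eq:mean} complete the proof.
\end{proof}

\subsubsection{Step 3: Verification of Part 1}

Let $\delta=\eps/5$. Take $\eta$, $q$ and $f$ from Lemma~\ref{lem:prior} and \eqref{eq:f}, with $x+2\delta$ in place of $x$. The lower bound in that lemma is then strictly greater than $\beta_0:=\beta_\varphi(0)\Phi(-x)-\eps$. For $n\in\N$ consider the compact set
\[
S_n=\{\theta\in\R^{\min(n,d)}:\|\theta\|\le n,\ \beta_\varphi(\theta)\le\beta_0\},
\]
where vectors are padded with zeros. On $\R^{\min(n,d)}$, the function $\beta_\varphi$ is the acceptance probability of a test based on the first $\min(n,d)$ coordinates. So Lemma~\ref{lem:prior} applies there.

Suppose $S_n\ne\emptyset$. Let $\Sigma$ minimize $\tr G(\Sigma)$ over the convex hull of $\{\theta\theta':\theta\in S_n\}$, where $G$ is an antiderivative of $f$. Write $\Sigma=\int\theta\theta'\,d\mu$ with $\mu$ finitely supported in $S_n$. The gradient of $\tr G$ at $\Sigma$ is $f(\Sigma)$, so minimality gives
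\[
\theta'f(\Sigma)\theta\ge c:=\tr(\Sigma f(\Sigma))\qquad\text{for all }\theta\in S_n .
\]
The $\mu$-average of the left side is $c$, so equality holds on the support of $\mu$. If $c\le1$, Lemma~\ref{lem:prior} would give $\int\beta_\varphi\,d\mu>\beta_0$, which is impossible. Thus $c>1$.

Put $Q_n=f(\Sigma)/c$, and put $Q_n=0$ if $S_n=\emptyset$. Then $\theta'Q_n\theta\ge1$ on $S_n$ and $\|Q_n\|_{\rm op}\le\delta^{-2}$. Let $e_i=\sqrt{2\log i}+x+\delta$. We claim that for some $M_0=M_0(x,\eps)$,
\begin{equation}\label{eq:eig}
\text{the $i$-th largest eigenvalue of $Q_n$ is at most $e_i^{-2}$ for all $i>M_0$.}
\end{equation}
Since $q(e_i^2/i)=\sqrt{2\log i}+x+2\delta-o(1)$, we can choose $M_0$ with $q(e_i^2/i)\ge e_i>0$ for $i>M_0$. Let $\lambda_i$ be the $i$-th largest eigenvalue of $\Sigma$, and suppose that $f(\lambda_i)/c>e_i^{-2}$ for some $i>M_0$. From $c\ge i\lambda_if(\lambda_i)$ we get $\lambda_i<e_i^2/i$, and hence $f(\lambda_i)\le e_i^{-2}$. This contradicts $c>1$ and proves \eqref{eq:eig}.

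Extend $Q_n$ by zero to the whole parameter space, and let $Q$ be a subsequential limit in the weak operator topology. The quadratic forms converge uniformly on the unit sphere of each finite-dimensional subspace. By the max-min principle, $Q$ is therefore a compact positive semidefinite operator satisfying \eqref{eq:eig}. A finitely supported point of the open set $\{\beta_\varphi<\beta_0\}$ lies in $S_n$ for all large $n$, and such points are dense in that set. Hence $\langle\theta,Q\theta\rangle\ge1$ whenever $\beta_\varphi(\theta)<\beta_0$.

List the eigenvectors of $Q$ with positive eigenvalues in non-increasing order of the eigenvalues. Alternate them with an orthonormal basis of $\ker Q$ for as long as both lists last. In the resulting basis $(v_i)$, the eigenvalue of $v_i$ is at most $e_{\lceil i/2\rceil}^{-2}$ for $i>2M_0$. Choose $M>2M_0$ such that $e_{\lceil i/2\rceil}>\sqrt{2\log i}+x>0$ for $i\ge M$. Then \eqref{eq:ell} implies $\langle\theta,Q\theta\rangle<1$, and so $\beta_\varphi(\theta)\ge\beta_0$.

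\subsubsection{Step 4: Verification of Part 2}

Fix $m$ with $2/\log m<\alpha$, and define the size-$\alpha$ test $\varphi$ by $1-\varphi=(1-\alpha)(1-\nu_m)/\beta_{\nu_m}(0)$. The function $\beta_{\nu_m}$ is a product over coordinates, and each factor is largest at $0$. Hence, for every $i$,
\begin{equation}\label{eq:prod}
\beta_\varphi(\theta)\le(1-\alpha)\frac{\Phi(t_{\max(i,m)}-\theta_i)}{2\Phi(t_{\max(i,m)})-1}.
\end{equation}
Let $P$ be the orthogonal projection onto $V_c$ and $j=\lceil c\log c\rceil$. Since $\sum_{i\le j}P_{ii}\ge j-c$, some $i\le j$ has $P_{ii}\ge1-1/\log c$. The ball in question therefore contains a point with
\[
\theta_i=(\sqrt{2\log c}+x)\sqrt{P_{ii}}\ge t_j+x-o(1).
\]
Along subsequences on which $i$ is bounded, the right side of \eqref{eq:prod} tends to $0$. Along subsequences on which $i\to\infty$, its limit superior is at most $(1-\alpha)\Phi(-x)$. \qed

\subsection{Proof of Corollary~\ref{cor:jan}}

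Note that $(1-\alpha)\Phi(-x_*)=1-\alpha-\gamma$. If $x<x_*$, Part~1 of Theorem~\ref{thm:free} with small $\eps$ gives $c(r)\le\lceil e^{(r-x)^2/2}\rceil$ for large $r$. If $x>x_*$, Part~2 gives $c(r)>\lfloor e^{(r-x)^2/2}\rfloor$ for large $r$. \qed

\subsection{Proof of Part 1 of Theorem~\ref{thm:main}}\label{sec:pmain}

The idea is that the points of a random $k$-dimensional ball of radius $r$ behave like a Gaussian vector plus an arbitrary vector of norm $r\sqrt{k/d}$. The Gaussian part inflates the noise and produces the factor $\Phi(z-\rho)$. The other part is controlled by Theorem~\ref{thm:free}. That part may depend on the Gaussian one, which is why the next lemma has to be uniform in $v$.

\subsubsection{Step 1: Two lemmas}

\begin{lemma}\label{lem:smooth}
Let $\varphi$ be a test, $g\sim N_d(0,I_d)$, $\sigma\ge0$ and $\bar\beta(v)=\E\beta_\varphi(v+\sigma g)$. For $R,u>0$, with probability at least $1-e^{-u}$,
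\[
\beta_\varphi(v+\sigma g)\ge\bar\beta(v)-\sigma\sqrt{2(R^2+u)}\qquad\text{for all }\|v\|\le R .
\]
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Let $\mu_v=N_d(v,I_d/2)$ and $H(y)=\int(1-\varphi)\,d\mu_y$. Then $H$ is $1$-Lipschitz and $\beta_\varphi(v)=\int H\,d\mu_v$. With $\Delta(y)=\E H(y+\sigma g)-H(y+\sigma g)$ we have $\bar\beta(v)-\beta_\varphi(v+\sigma g)=\int\Delta\,d\mu_v$.

Let $\lambda=\sqrt{2(R^2+u)}/\sigma$. Gaussian concentration gives $\E e^{\lambda\Delta(y)}\le e^{\lambda^2\sigma^2/2}$ for every $y$. By Markov's inequality, $\log\int e^{\lambda\Delta}\,d\mu_0\le\lambda^2\sigma^2/2+u$ with probability at least $1-e^{-u}$. The Kullback--Leibler divergence of $\mu_v$ from $\mu_0$ is $\|v\|^2$. On this event, the Gibbs variational inequality therefore gives, for all $\|v\|\le R$,
\[
\lambda\int\Delta\,d\mu_v\le\|v\|^2+\log\int e^{\lambda\Delta}\,d\mu_0\le2(R^2+u).\qedhere
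\]
\end{proof}

The second lemma is a version of the escape theorem of \cite{Gordon88}. It uses the following case of the comparison inequality of \cite{Gordon85}. Let $(Y_{ij})$ and $(Z_{ij})$ be finite centered Gaussian arrays with $\E Y_{ij}Y_{lk}\ge\E Z_{ij}Z_{lk}$ for all indices, and with equality when $i=l$. Then, for all constants $c_{ij}$, the variable $\min_i\max_j(Y_{ij}-c_{ij})$ is stochastically at least as large as $\min_i\max_j(Z_{ij}-c_{ij})$.

\begin{lemma}\label{lem:escape}
Let $\mathcal C\subseteq\R^D$ be a nonempty closed cone, not necessarily convex, and let $V$ be a uniformly distributed $k$-dimensional subspace. For independent $g\sim N_D(0,I_D)$ and $h\sim N_k(0,I_k)$,
\[
\Prob(V\cap\mathcal C\ne\{0\})\le2\,\Prob(\dist(g,\mathcal C)\le\|h\|).
\]
\end{lemma}

\begin{proof}
Realize $V$ as the range of a $D\times k$ standard Gaussian matrix $G$, and let $\zeta\sim N(0,1)$ be independent of $G$. Take as first index a pair $(u,w)$, with $u\in\R^k$ a unit vector and $w\in\mathcal C$. Take as second index a unit vector $y\in\R^D$. Put $Y=y'Gu+\zeta$, $Z=y'g+u'h$ and $c=y'w$. The covariances of $Y$ and $Z$ differ by $(1-u'\tilde u)(1-y'\tilde y)\ge0$, which vanishes if $u=\tilde u$.

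Apply Gordon's inequality to finite index sets, and let first the second and then the first increase to a dense set. It follows that $\inf_{u,w}\|Gu-w\|+\zeta$ is stochastically at least as large as $\dist(g,\mathcal C)-\|h\|$. The former variable is nonpositive if $V\cap\mathcal C\ne\{0\}$ and $\zeta\le0$.
\end{proof}

\subsubsection{Step 2: Reductions}

Consider any sequence of instances $(d,m,a,\varphi)$ such that $m\to\infty$, $\rho(a)\to\rho<\infty$ and $\xi_m(a)\le x_0$. Fix $x>x_0$ and $\eps>0$. It suffices to prove
\begin{equation}\label{eq:goal}
\liminf\B(\varphi,a)\ge\Phi(z-\rho)\Phi(-x)-2\eps .
\end{equation}
Indeed, a sequence of counterexamples with $m\to\infty$ has a subsequence along which $\rho(a)$ and $\xi_m(a)$ converge in $[-\infty,\infty]$. Neither limit is $+\infty$, because $\B\ge0$. We then get a contradiction from \eqref{eq:goal} by letting $\eps\to0$ and letting $x_0$ and $x$ decrease to the limit of $\xi_m(a)$. All statements below are meant for sufficiently late members of the sequence.

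For every test there is a nonrandomized test of the same size, with a closed convex acceptance region, whose power is nowhere smaller \citep{Birnbaum,MT}. We may assume that $\varphi$ is such a test. Then $\beta_\varphi$ is a convolution of log-concave functions, and hence log-concave \citep{Prekopa}. Put
\[
r=a_d=O(d^{1/4}),\qquad l=\lfloor d/\log d\rfloor,\qquad D=d-l,\qquad\sigma=r/(\sqrt D-\log d).
\]
The function $\bar\beta$ of Lemma~\ref{lem:smooth} is the acceptance probability of the test $y\mapsto\E\varphi(y+\sigma g)$. Its value at $0$ is the probability that $\varphi$ accepts under $N_d(0,(1+\sigma^2)I_d)$. Since $\sigma^2\sqrt{d/2}\to\rho$, the Neyman--Pearson lemma and the central limit theorem give
\[
\bar\beta(0)\ge\Prob\big((1+\sigma^2)\chi^2_d\le\chi^2_{d,1-\alpha}\big)\to\Phi(z-\rho).
\]
So \eqref{eq:goal} follows once we find a rotation of $\El(a)$ inside the closed convex set
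\[
K=\{\theta:\beta_\varphi(\theta)\ge\bar\beta(0)\Phi(-x)-2\eps\}.
\]

\subsubsection{Step 3: Random translates of a blind ellipsoid}

Apply Part~1 of Theorem~\ref{thm:free} to $\bar\beta$, and rotate so that $(v_i)$ is the standard basis. Let $b_i=0$ for $i\le M$ and $b_i=\sqrt{2\log i}+x$ for $M<i\le d$. Then $\bar\beta\ge\bar\beta(0)\Phi(-x)-\eps$ on $\El(b)$.

Use Lemma~\ref{lem:smooth} with $R=b_d$ and $u=2\log d$. Since $\sigma\sqrt{\log d}\to0$, we get $\sigma g+\El(b)\subseteq K$ with probability at least $1-d^{-2}$. Write $g=(g_1,g_2)\in\R^l\times\R^D$ and apply this to each of the four vectors $(\pm g_1,\pm g_2)$. By convexity of $K$, with probability at least $1-4d^{-2}$,
\begin{equation}\label{eq:good}
(0,sg_2)+\El(b)\subseteq K\qquad\text{for all }|s|\le\sigma .
\end{equation}
In particular $\El(b)\subseteq K$.

Next, we have
\begin{equation}\label{eq:low}
a_i\le b_i\qquad\text{for all }i\le l .
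\end{equation}
This is clear for $i\le m$. For $m<i\le l$, the index $j=\lfloor i\log i\rfloor$ lies in $[m,d]$, so $\xi_m(a)\le x_0$ gives $(1-i/j)^{1/2}a_i\le\sqrt{2\log j}+x_0$. Hence $a_i\le\sqrt{2\log i}+x_0+o(1)$ uniformly in these $i$, which proves \eqref{eq:low}.

If $r\le b_l$, it follows that $\El(a)\subseteq\El(b)\subseteq K$, and we are done. From now on let $r>b_l$.

\subsubsection{Step 4: Random subspaces}

For a positive semidefinite matrix $A$ write $\El[A]=\{A^{1/2}w:\|w\|\le1\}$. Let $\Lambda=\diag(b_1^2,\dots,b_l^2)$ and
\[
k=\Big\lceil r^{-2}\sum_{i>l}a_i^2\Big\rceil\in\{1,\dots,D\}.
\]
We claim that the projection $P_V$ onto a uniformly distributed $k$-dimensional subspace $V\subseteq\R^D$ satisfies
\begin{equation}\label{eq:sub}
\Prob\big(\El[\Lambda\oplus r^2P_V]\not\subseteq K\big)=O(d^{-2}).
\end{equation}

We have $b_l=\sqrt{2\log d}+x-o(1)$ and $d/D=1+O(1/\log d)$. The term $j=d$ in $\xi_m(a)$ therefore gives, with $\gamma=(x-x_0)/2$,
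\begin{equation}\label{eq:gap}
r\sqrt{k/D}\le\sqrt{d/D}\,(\sqrt{2\log d}+x_0)+r/\sqrt D\le b_l-\gamma .
\end{equation}
Call $w\in\R^D$ \emph{bad} if $\|w\|=r$ and $\El[\Lambda\oplus ww']\not\subseteq K$. The set $\El[\Lambda\oplus r^2P_V]$ is the union of the sets $\El[\Lambda\oplus ww']$ over $w\in V$ with $\|w\|=r$. So it lies in $K$ unless $V$ contains a bad vector. We may assume that bad vectors exist. Let $\mathcal C$ be the closure of the set of their nonnegative multiples.

Suppose that \eqref{eq:good} holds and that $\|g_2\|\ge\sqrt D-\log d$. This has probability $1-O(d^{-2})$. Decompose a vector $w$ of norm $r$ as $w=sg_2+v$ with $v\perp g_2$. Then $|s|\le r/\|g_2\|\le\sigma$. The points of $\El[\Lambda\oplus ww']$ have the form
\[
(\Lambda^{1/2}u,cw)=(0,csg_2)+(\Lambda^{1/2}u,cv),\qquad\|u\|^2+c^2\le1 .
\]
If $\|v\|\le b_l$, the last summand lies in $\El(b)$, and \eqref{eq:good} shows that $w$ is not bad. Thus the sine of the angle between $g_2$ and any bad vector exceeds $b_l/r$. By \eqref{eq:gap}, $b_l<r$ and $r=O(d^{1/4})$,
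\[
\dist(g_2,\mathcal C)\ge(\sqrt D-\log d)\frac{b_l}r\ge\sqrt k+\frac{\gamma\sqrt D}r-\log d\ge\sqrt k+\log d .
\]
Since $\Prob(\|h\|\ge\sqrt k+\log d)\le e^{-(\log d)^2/2}$, Lemma~\ref{lem:escape} gives \eqref{eq:sub}.

\subsubsection{Step 5: From balls to ellipsoids}

The vector $(a_i^2/r^2)_{i>l}$ is coordinatewise below a vector in $[0,1]^D$ with sum $k$. By Carath\'eodory's theorem, the latter is a convex combination of at most $D$ zero-one vectors with $k$ ones each. So there are coordinate projections $P_1,\dots,P_D$ of rank $k$ and probability weights $p_j$ with
\[
\diag(a_{l+1}^2,\dots,a_d^2)\preceq\sum_jp_jr^2P_j .
\]
If $U$ is Haar distributed on $O(D)$, each $UP_jU'$ has the law of $P_V$. By \eqref{eq:sub} and a union bound, there is a $U$ such that $A_j=\Lambda\oplus r^2UP_jU'$ satisfies $\El[A_j]\subseteq K$ for all $j$. By \eqref{eq:low},
\[
A:=\diag(a_1^2,\dots,a_l^2)\oplus U\diag(a_{l+1}^2,\dots,a_d^2)U'\preceq\sum_jp_jA_j .
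\]
The support function of $\El[A]$ at $y$ is $\sqrt{y'Ay}\le\max_j\sqrt{y'A_jy}$, and so is at most that of $K$. As $K$ is closed and convex, it contains $\El[A]$, which is a rotation of $\El(a)$. \qed

\subsection{Proof of Part 2 of Theorem~\ref{thm:main} and of Theorem~\ref{thm:ball}}\label{sec:pupper}

Let $\kappa$ be the critical value of $\phi_{d,m}$ and $z_m=\Phi^{-1}(1-\alpha+2/\log m)$. For $d'\in\{d-1,d\}$, the central limit theorem for the noncentral $\chi^2$-distribution and monotonicity in $\lambda$ give
\begin{equation}\label{eq:clt}
\sup_{\lambda\ge0}\big|\Prob(\chi^2_{d'}(\lambda)\le\kappa)-\Phi(z_m-\lambda/\sqrt{2d})\big|\to0\qquad\text{as }d\to\infty,
\end{equation}
whether $m$ is fixed or diverges. In the rest of this subsection $m\to\infty$, so $z_m\to z$, and all $o(1)$ terms are uniform in $d\ge m$ and in the shape.

Let $\El[A]$ be any rotation of $\El(a)$. It contains a point of norm $a_d$, and at this point $\beta_{\psi_{d,m}}\le\Phi(z-\rho(a))+o(1)$ by \eqref{eq:clt}.

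The maximum of $\theta_i$ over $\El[A]$ is $\sqrt{A_{ii}}$, and Ky Fan's minimum principle gives $\sum_{i\le j}A_{ii}\ge\sum_{i\le j}a_i^2$. Hence for every $j$ there are $i\le j$ and $\theta\in\El[A]$ with
\begin{equation}\label{eq:spike}
\theta_i\ge\Big(j^{-1}\sum_{n\le j}a_n^2\Big)^{1/2}.
\end{equation}
Choose $j\ge m$ attaining $\xi_m(a)$. Then $\theta_i\ge t_j+\xi_m(a)-o(1)$. Acceptance requires both $X_i\le t_j$ and $\sum_{n\ne i}X_n^2\le\kappa$. By independence,
\begin{equation}\label{eq:two}
\beta_{\psi_{d,m}}(\theta)\le\Phi(t_j-\theta_i)\,\Prob\big(\chi^2_{d-1}(\|\theta\|^2-\theta_i^2)\le\kappa\big).
\end{equation}
By \eqref{eq:clt} this is at most $(1-\alpha)\Phi(-\xi_m(a))+o(1)$, which proves Part~2 of Theorem~\ref{thm:main}.

Now let $a$ be the shape of a $k$-dimensional ball of radius $r$, with $c:=d-k\ge m$. The point in \eqref{eq:spike} can then be taken of norm $r$. If $\theta_i>\log d$, the first factor in \eqref{eq:two} is $o(1)$. Otherwise the second factor is $\Phi(z-\rho(a))+o(1)$. In both cases
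\[
\B(\psi_{d,m};k,r)\le\Phi(z-\rho(a))\Phi(-\xi_m(a))+o(1),
\]
which matches Part~1 of Theorem~\ref{thm:main}.

It remains to show that $\Phi(-\xi_m(a))=\Phi(-\zeta)+o(1)$, where $\zeta=r\sqrt{k/d}-\sqrt{2\log c}$. The $j$-th term in $\xi_m(a)$ is $r\sqrt{(1-c/j)_+}-\sqrt{2\log j}$. Bounding all terms from above, and using the term $j=\min(d,\lceil c\log c\rceil)$ from below, we obtain
\[
(1-1/\log c)\zeta-o(1)\le\xi_m(a)\le\max\{\zeta,-\sqrt{2\log m}\}.
\]
This gives the claim uniformly in $\zeta\in\R$, and Theorem~\ref{thm:ball} follows. \qed

\subsection{Proof of Corollary~\ref{cor:dim}}

Let $k^*=d\min(1,2\log(d)/r^2)$, which diverges, and fix $\eta\in(0,1)$. For $k=\lfloor(1-\eta)k^*\rfloor$ we have $d-k\ge\eta d$ and $r^2k/d\le2(1-\eta)\log d$. Hence $\beta^*(d,k,r)\to1-\alpha$. By Theorem~\ref{thm:ball}, eventually $k(\varphi,r)\ge k$ for every level-$\alpha$ test.

Now let $k=\lceil(1+\eta)k^*\rceil$. Along those $d$ for which $k\le(1-\eta)d$, we have $r^2k/d\ge2(1+\eta)\log d$. So $\beta^*(d,k,r)\to0$, and eventually $k(\psi_{d,m},r)<k$. For the other $d$ we have $k(\psi_{d,m},r)\le d<k/(1-\eta)$. Finally let $\eta\to0$. \qed

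\subsection{Proof of Theorem~\ref{thm:univ}}

Clearly 3 implies 1.

Assume 2. As $m$ is fixed, there is a constant $C$ with $t_{\max(j,m)}\le\sqrt{2\log j}+C$ for all $j\ge1$. By \eqref{eq:clt} and \eqref{eq:spike},
\[
\B(\psi_{d,m},a)\le\min\{\Phi(z_m-\rho(a))+o(1),\ \Phi(C-\xi_1(a))\}\to0 ,
\]
which is 3.

Suppose that 2 fails. Then $\rho(a)\le x$ and $\xi_1(a)\le x$ along a subsequence, for some $x>0$. Take $M$ from Theorem~\ref{thm:main} for $\eps=\Phi(z-x)\Phi(-x)/2$, and obtain $\tilde a$ from $a$ by setting the first $M$ entries to zero. For $d\ge M$ in the subsequence, every level-$\alpha$ test has $\B(\varphi,\tilde a)\ge\eps$.

Moreover, $\xi_1(a)\le x$ gives $a_M\le R:=\sqrt M(\sqrt{2\log M}+x)$. So each $\theta\in U\El(a)$ is within distance $R$ of some $\tilde\theta\in U\El(\tilde a)$. By the Cauchy--Schwarz inequality, $\beta_\varphi(\tilde\theta)^2\le e^{R^2}\beta_\varphi(\theta)$. Hence $\B(\varphi,a)\ge\eps^2e^{-R^2}$ along the subsequence, and 1 fails. \qed

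\subsection{Proof of Proposition~\ref{prop:lan}}

Fix $d$, and let $\varphi_n$ be any sequence of tests. Every subsequence has a further subsequence along which $(\varphi_n,Z_{n,d})$ converges weakly under the null, to $(T,Z)$, say. If $h_n\to h$, Le Cam's third lemma \citep[Theorem 6.6]{vdV} shows that the power of $\varphi_n$ at $h_n$ converges along it to $\E[Te^{h'Z-\|h\|^2/2}]$. This is the power at $h$ of the Gaussian test $\E(T|Z)$. The convergence is therefore uniform on $\|h\|\le d$. If $\varphi_n=\psi_{d,m}(Z_{n,d})$, then $T=\psi_{d,m}(Z)$, because $\psi_{d,m}$ is continuous almost everywhere.

Consequently there is an $N(d)$ such that two statements hold for all $n\ge N(d)$. First, the power function of every test is within $1/d$ of that of some Gaussian test, uniformly on $\|h\|\le d$. Second, for $\psi_{d,m}(Z_{n,d})$ with $m\le d$, this Gaussian test can be taken to be $\psi_{d,m}$.

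Take $N(d)$ strictly increasing, and let $p(n)$ be the largest $d$ with $N(d)\le n$, or $1$ if there is none. If $\varphi_n$ has asymptotic size at most $\alpha$, then so do the approximating Gaussian tests. Multiplying them by a factor $1-o(1)$ gives tests of level $\alpha$. Now apply Theorems~\ref{thm:main} and~\ref{thm:ball}. \qed

\begin{thebibliography}{99}

\bibitem[Abdalla et~al.(2026)]{APV}
\textsc{Abdalla, P.}, \textsc{Paouris, G.} and \textsc{Vershynin, R.} (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

\bibitem[Birnbaum(1955)]{Birnbaum}
\textsc{Birnbaum, A.} (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \textit{Annals of Mathematical Statistics}, \textbf{26} 21--36.

\bibitem[Catoni and Giulini(2017)]{CG}
\textsc{Catoni, O.} and \textsc{Giulini, I.} (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

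\bibitem[Fan et~al.(2015)]{FLY}
\textsc{Fan, J.}, \textsc{Liao, Y.} and \textsc{Yao, J.} (2015). Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica}, \textbf{83} 1497--1541.

\bibitem[Gordon(1985)]{Gordon85}
\textsc{Gordon, Y.} (1985). Some inequalities for Gaussian processes and applications. \textit{Israel Journal of Mathematics}, \textbf{50} 265--289.

\bibitem[Gordon(1988)]{Gordon88}
\textsc{Gordon, Y.} (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, 84--106. Springer.

\bibitem[Ingster and Suslina(2003)]{IS}
\textsc{Ingster, Y.} and \textsc{Suslina, I.~A.} (2003). \textit{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

\bibitem[Janssen(2000)]{Janssen}
\textsc{Janssen, A.} (2000). Global power functions of goodness of fit tests. \textit{Annals of Statistics}, \textbf{28} 239--253.

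\bibitem[Kiefer and Wolfowitz(1960)]{KW}
\textsc{Kiefer, J.} and \textsc{Wolfowitz, J.} (1960). The equivalence of two extremum problems. \textit{Canadian Journal of Mathematics}, \textbf{12} 363--366.

\bibitem[Kock and Preinerstorfer(2019)]{KP19}
\textsc{Kock, A.~B.} and \textsc{Preinerstorfer, D.} (2019). Power in high-dimensional testing problems. \textit{Econometrica}, \textbf{87} 1055--1069. arXiv:1709.04418.

\bibitem[Kock and Preinerstorfer(2022)]{KP22}
\textsc{Kock, A.~B.} and \textsc{Preinerstorfer, D.} (2022). Superconsistency of tests in high dimensions. arXiv:2106.03700.

\bibitem[Kock and Preinerstorfer(2023)]{KP23}
\textsc{Kock, A.~B.} and \textsc{Preinerstorfer, D.} (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \textit{Bernoulli}, \textbf{29}. arXiv:2103.11201.

\bibitem[Matthes and Truax(1967)]{MT}
\textsc{Matthes, T.~K.} and \textsc{Truax, D.~R.} (1967). Tests of composite hypotheses for the multivariate exponential family. \textit{Annals of Mathematical Statistics}, \textbf{38} 681--697.

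\bibitem[Milman(1971)]{Milman}
\textsc{Milman, V.~D.} (1971). New proof of the theorem of A.~Dvoretzky on intersections of convex bodies. \textit{Functional Analysis and Its Applications}, \textbf{5} 288--295.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
\textsc{Pr\'ekopa, A.} (1973). On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum}, \textbf{34} 335--343.

\bibitem[van~der Vaart(2000)]{vdV}
\textsc{van~der Vaart, A.~W.} (2000). \textit{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
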